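\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}
\newtheorem{rem}{Remark}
\newtheorem{dfn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{A backward error analysis of the $\eps$--algorithm, with application to the simplified topological $\eps$--algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each step, Wynn's $\eps$--algorithm divides by a difference of numbers that may be nearly equal. We give an exact identity which converts the rounding errors made in the $\eps$--array into a perturbation of the data. Consider $M+1$ terms and rounding errors of relative size $u$. Let $\kappa$ be the size of the data divided by the smallest singular value of the Hankel matrices of their first and second differences. If $M^6\kappa^3u$ is small enough, each computed descending diagonal is exact for data changed by a relative amount ${\cal O}(M^5\kappa^2u)$, and the exponent $2$ is optimal. For a totally monotonic sequence with $M^4\kappa u$ small enough, this amount is ${\cal O}(M^3u)$, so that the algorithm is backward stable. For an arbitrary sequence, we first add a random noise of relative size $\eta$. Then, with probability at least $1-\delta$, a precision of $3\log_2(1/\eta)+{\cal O}(\log(M/\delta))$ bits gives a backward error at most $2\eta$, without any particular rule. After the same perturbation, a logarithmic precision also suffices for the two simplified topological $\eps$--algorithms. An application bounds the distance from the computed value to the limit for moment sequences.
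\end{abstract}

\section{Presentation}

Let $(S_n)$ be a slowly converging sequence of numbers. A standard way of accelerating it is Shanks transformation \cite{shanks}, computed by the $\eps$--algorithm of Wynn \cite{wynn}. Brezinski and Redivo--Zaglia \cite{stea} showed that the topological Shanks transformations \cite{etopo} of a sequence $(\mathbf S_n)$ in a vector space can be driven by this scalar algorithm, applied to $\langle\mathbf y,\mathbf S_n\rangle$ for one linear functional $\mathbf y$. Numerical stability was one of their motives, since the scalar algorithm has particular rules for passing near a singularity \cite{sr,cord}. Their tests show that all digits can be lost when one singularity goes undetected. The reliability of their algorithms thus depends on a basic question: what does the scalar $\eps$--algorithm compute in floating point arithmetic?

Wynn studied the passage of small errors from one column to the next \cite{prop,pwconv}, and a condition for the stability of one step is given in \cite[Property 5]{stea}. Bounds of this kind, when iterated, multiply the losses of all the columns. The stability theory in \cite{sidi} concerns errors in the data. In practice the algorithm is often surprisingly insensitive to rounding \cite{weniger}, but we know of no backward error analysis of it. Error analyses exist for other methods, which use pivoting \cite{gm} or look--ahead \cite{cm}. In $p$--adic arithmetic, Robbins \cite{robbins} observed that the accuracy of Dodgson condensation seems to depend only on its worst denominator. We shall prove a statement of this nature for the $\eps$--algorithm over $\mathbb R$ and $\mathbb C$.

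\vskip 2mm

Section \ref{shat} recalls the algorithm and defines a number $\kappa$ which measures its worst near--singularity. Section \ref{propa} contains an exact identity for the effect of all the rounding errors. In Section \ref{back}, we deduce that, on $M+1$ terms, a working precision of ${\cal O}(\log(2M\kappa))$ bits is enough for a backward error bound which is polynomial in $M$ and $\kappa$. For totally monotonic sequences, $\kappa$ even disappears from this bound, and remains only in the hypothesis. The simplified topological $\eps$--algorithms are treated in Section \ref{simp}. In Section \ref{impl}, we show that a small random perturbation of the terms controls $\kappa$ with high probability, whatever the sequence may be. It can therefore replace the particular rules, at the cost of a higher working precision. An application is given in Section \ref{appli}.

\vskip 2mm

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. Bars denote computed quantities, and $\one$ is a vector of ones. A polynomial is identified with the vector of its coefficients.

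\section{Shanks transformation and the $\eps$--algorithm}
\label{shat}

The data are $S=(S_0,\ldots,S_M)\in\mathbb K^{M+1}$, with $M\ge2$, and $\|S\|=\max_n|S_n|$. The rules of the $\eps$--algorithm are $\eps_{-1}^{(n)}=0$, $\eps_0^{(n)}=S_n$ and
\begin{equation}\label{rule}
\eps_{j+1}^{(n)}=\eps_{j-1}^{(n+1)}+\frac1{\eps_j^{(n+1)}-\eps_j^{(n)}},\qquad n+j+1\le M .
\end{equation}
The list $\eps_0^{(n)},\ldots,\eps_{M-n}^{(n)}$ is the $n$th \emph{descending diagonal}. Let $H_k(y_n)$ denote the Hankel \emph{matrix} $(y_{n+p+q})_{0\le p,q<k}$.

\begin{dfn}
Let $\sigma=\sigma(S)$ be the smallest singular value of all the matrices $H_k(\Delta S_n)$ and $H_k(\Delta^2S_n)$, $k\ge1$, which can be formed from the data. The data are \emph{regular} if $\sigma>0$. We then set
$$\kappa=\|S\|/\sigma,\qquad \rho=\sigma/(8M).$$
\end{dfn}

Since $\sigma\le|\Delta S_0|$, we have $\kappa\ge1/2$ and $M\kappa\ge1$.

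We use the following classical facts \cite{shanks,wynn,cbmrz}. For regular data no division by zero occurs in (\ref{rule}), and
\begin{equation}\label{repr}
\eps_{2k}^{(n)}=\frac{\det H_{k+1}(S_n)}{\det H_k(\Delta^2S_n)}=\sum_{i=0}^ka_iS_{n+i},\qquad
\eps_{2k+1}^{(n)}=\one^TH_{k+1}(\Delta S_n)^{-1}\one .
\end{equation}
Here $a=a^{(n,k)}$ is the unique solution of
\begin{equation}\label{sys}
\sum_{i=0}^ka_i=1,\qquad \sum_{i=0}^ka_i\Delta S_{n+p+i}=0,\quad p=0,\ldots,k-1 .
\end{equation}
With $D_k^{(n)}=\det H_k(\Delta S_n)$ and $G_k^{(n)}=\det H_k(\Delta^2S_n)$, both equal to $1$ for $k=0$,
\begin{align}
\eps_{2k}^{(n+1)}-\eps_{2k}^{(n)}&=\frac{D_{k+1}^{(n)}D_k^{(n+1)}}{G_k^{(n)}G_k^{(n+1)}},&
\eps_{2k+2}^{(n)}-\eps_{2k}^{(n+1)}&=-\frac{D_{k+1}^{(n)}D_{k+1}^{(n+1)}}{G_{k+1}^{(n)}G_k^{(n+1)}},\label{dif1}\\
\eps_{2k+1}^{(n)}-\eps_{2k-1}^{(n)}&=\frac{(G_k^{(n)})^2}{D_{k+1}^{(n)}D_k^{(n)}},&
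\eps_{2k+2}^{(n)}-\eps_{2k}^{(n)}&=-\frac{(D_{k+1}^{(n)})^2}{G_{k+1}^{(n)}G_k^{(n)}}.\label{dif2}
\end{align}

To each entry of the array we attach a vector,
$$v_{2k}^{(n)}=a^{(n,k)},\qquad v_{2k+1}^{(n)}=H_{k+1}(\Delta S_n)^{-1}\one .$$
Each of these vectors may be of order $1/\sigma$. Part (ii) below says that the product of two neighbours is still of this order. It is related to the inversion formulae for Hankel matrices \cite{hr}.

\begin{prop}\label{p1}
Let $S$ be regular.

{\rm (i)} $\|a^{(n,k)}\|_1\le3M\kappa$ and $|\eps_{2k+1}^{(n)}|\le M/\sigma$.

{\rm (ii)} $\|v_j^{(n)}\|_2\,\|v_{j-1}^{(n+\nu)}\|_2\le3/\sigma$ for $j\ge1$ and $\nu=0,1$.

{\rm (iii)} Let $\|\widetilde S-S\|\le\rho$, and mark with a tilde the quantities formed from $\widetilde S$. Then $\|\widetilde S\|\le\frac98\|S\|$, and each Hankel matrix changes by at most $\sigma/4$ in the spectral norm, so that $\widetilde S$ is regular. Moreover $\|\widetilde v_j^{(n)}\|_2\le2\|v_j^{(n)}\|_2$ and
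\begin{equation}\label{pert}
\widetilde\eps_{2k}^{(n)}-\eps_{2k}^{(n)}=\sum_{p=0}^{2k}(a\widetilde a)_p\,(\widetilde S_{n+p}-S_{n+p}),
\end{equation}
where $a\widetilde a$ is the product of the polynomials $a^{(n,k)}$ and $\widetilde a^{(n,k)}$.
\end{prop}

\begin{proof}
Let $L$ be the linear functional $L(x^p)=\Delta S_{n+p}$. Then (\ref{sys}) reads $a(1)=1$ and $L(x^pa)=0$ for $p<k$.

(i) Write $a=1+(x-1)e$. Then $H_k(\Delta^2S_n)e=-(\Delta S_{n+p})_{p<k}$, whence $\|e\|_1\le2k\kappa$ and $\|a\|_1\le1+2M\kappa$. The second bound follows from (\ref{repr}).

(ii) Let first $j=2k$, $a=v_j^{(n)}$ and $w=v_{j-1}^{(n+\nu)}$. For $g\in\mathbb K^k$, put $e_1=H_k(\Delta S_{n+\nu})^{-1}g$ and $e_2=H_k(\Delta^2S_n)^{-1}g$. Both $x^\nu e_1$ and $(x-1)e_2$ solve $L(x^pe)=g_p$, $p<k$. Their difference is therefore a multiple of $a$, and its value at $1$ is $e_1(1)=w^Tg$. Hence $|w^Tg|\,\|a\|_2\le3\|g\|_2/\sigma$ for every $g$.

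Let now $j=2k+1$, $w=v_j^{(n)}$, $a=v_{j-1}^{(n+\nu)}$ and $H=H_{k+1}(\Delta S_n)$. For $g\in\mathbb K^{k+1}$, let $e$ be $x^\nu$ times the polynomial $H_k(\Delta^2S_{n+\nu})^{-1}(g_{p+1}-g_p)_{p<k}$, with $e=0$ if $k=0$. The vectors $He$ and $g$ have the same differences, so $He=g-\lambda\one$ for some $\lambda$. As $a^THe=L(ae)=0$, we get $\lambda=a^Tg$. Thus $(a^Tg)w=H^{-1}g-e$, whose norm is at most $3\|g\|_2/\sigma$.

(iii) We have $\rho\le\|S\|/8$. The changes of the Hankel matrices, and of the $k\times(k+1)$ matrices in (\ref{sys}), have norms at most $2M\rho=\sigma/4$. For an odd index, $\widetilde v-v=-H^{-1}(\widetilde H-H)\widetilde v$ has norm at most $\|\widetilde v\|_2/4$. For an even index, $\widetilde a-a=(x-1)e$ with $H_k(\Delta^2S_n)e=((L-\widetilde L)(x^p\widetilde a))_{p<k}$, so $\|\widetilde a-a\|_2\le\|\widetilde a\|_2/2$. Finally, (\ref{sys}) gives
\begin{equation}\label{aq}
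\eps_{2k}^{(n)}=\sum_p(aq)_pS_{n+p}\qquad\mbox{whenever }\deg q\le k,\ q(1)=1 .
\end{equation}
Taking $q=\widetilde a$, and then exchanging $S$ and $\widetilde S$, yields (\ref{pert}).
\end{proof}

Our model of floating point arithmetic is the usual one \cite{higham}. The computed array satisfies $\bar\eps_{-1}^{(n)}=0$, $\bar\eps_0^{(n)}=\bar S_n$ with $\|\bar S-S\|\le u\|S\|$, and
\begin{equation}\label{model}
\bar\eps_{j+1}^{(n)}=(1+\alpha)\,\bar\eps_{j-1}^{(n+1)}+\frac{1+\beta}{\bar\eps_j^{(n+1)}-\bar\eps_j^{(n)}},\qquad|\alpha|,|\beta|\le u .
\end{equation}
The numbers $\alpha,\beta\in\mathbb K$ depend on $j$ and $n$, and are otherwise arbitrary. In the absence of overflow and underflow, this holds with $u$ a small multiple of the unit roundoff. No particular rule is used.

\section{The propagation of rounding errors}
\label{propa}

A computed array is in general not the $\eps$--array of any sequence. However, each of its diagonals can be read as a continued fraction of Thiele's type, and so defines a sequence. We shall compare the sequences defined by two consecutive diagonals. All series are formal, and
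$$t=z/(1-z).$$

\begin{dfn}
A list $x=(x_0,\ldots,x_m)$, completed by $x_{-1}=0$, is \emph{admissible} if $b_j=x_j-x_{j-2}\ne0$ for $1\le j\le m$. Put
$$B_j=b_j+t/B_{j+1}\quad(1\le j\le m),\qquad F=x_0+t/B_1,$$
with the convention $1/B_{m+1}=0$. The list \emph{encodes} the numbers $s_0,\ldots,s_m$ given by
$$F=(1-z)\sum_{i=0}^ms_iz^i+{\cal O}(z^{m+1}).$$
Its \emph{remainders} are $\varphi_0=1$, $\varphi_{m+1}=0$ and, for indices between $1$ and $m$,
$$\varphi_{2k}=\frac{t^k}{B_1\cdots B_{2k}},\qquad\varphi_{2k+1}=\frac{t^k}{(1-z)B_1\cdots B_{2k+1}}.$$
\end{dfn}

The $s_i$ depend continuously on the list, and $s_0=x_0$. They also determine the list, since $x_0,b_1,\ldots,b_m$ are found one after the other by expanding $F$ into a continued fraction. Notice that $\varphi_j={\cal O}(z^{\lfloor j/2\rfloor})$.

\begin{theorem}\label{t1}
Let $x=(x_0,\ldots,x_m)$ and $x'=(x'_0,\ldots,x'_{m-1})$ be admissible, and mark with a prime the quantities formed from $x'$. For $0\le j\le m-1$, define
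$$c_j=x_{j+1}-x'_{j-1},\qquad d_j=x'_j-x_j,\qquad\theta_j=c_jd_j-1 ,$$
and let $\theta_{-1}=0$. Then, modulo $z^m$,
\begin{equation}\label{main}
\begin{split}
\sum_{i=0}^{m-1}(s'_i-s_{i+1})z^i&=\sum_{j=0}^{m-1}(-1)^j(\theta_j-\theta_{j-1})\,\varphi_{j+1}\varphi'_j\\
&=\sum_{j=0}^{m-1}(-1)^j\theta_j\,(\varphi_{j+1}\varphi'_j+\varphi_{j+2}\varphi'_{j+1}).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
For $0\le j\le m-1$, set
$$U_j=c_j+t/B_{j+2},\qquad V_j=d_j+t/B'_{j+1},\qquad R_j=U_jV_j-c_jd_j-t .$$
In particular $R_{m-1}=-t$. Let $j\le m-2$, and write $B=B_{j+2}$, $B'=B'_{j+1}$. From $b_{j+2}=c_{j+1}+d_j$ and $b'_{j+1}=d_{j+1}+c_j$ we obtain $U_{j+1}=B-d_j$ and $V_{j+1}=B'-c_j$. Therefore
\begin{align*}
R_j&=\frac{t\,(c_jB+d_jB'+t-BB')}{BB'}=-\frac{t\,(U_{j+1}V_{j+1}-c_jd_j-t)}{BB'}\\
&=-\frac{t}{B_{j+2}B'_{j+1}}\,(R_{j+1}+\theta_{j+1}-\theta_j).
\end{align*}
Let $\omega_j=(-t)^j/(B_1\cdots B_{j+1}B'_1\cdots B'_j)=(-1)^j(1-z)\varphi_{j+1}\varphi'_j$. We have shown that $\omega_jR_j=\omega_{j+1}(R_{j+1}+\theta_{j+1}-\theta_j)$, and so
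$$\omega_0(R_0+\theta_0)=\sum_{j=0}^{m-1}\omega_j(\theta_j-\theta_{j-1})+{\cal O}(z^m).$$
On the other hand $U_0=B_1$, $V_0=F'-x_0$ and $1+t=t/z$. Hence
$$\omega_0(R_0+\theta_0)=F'-x_0-\frac{F-x_0}z=(1-z)\sum_{i=0}^{m-1}(s'_i-s_{i+1})z^i+{\cal O}(z^m).$$
This proves the first equality. The second follows by summation by parts.
\end{proof}

The number $\theta_j$ is the defect of one rhombus in (\ref{rule}). The defects enter (\ref{main}) through a sum, and no term of higher order has been neglected. In the exact case, the relation $U_jV_j=1+t$ is a B\"acklund transformation of the lattice KdV equation, whose link with the $\eps$--algorithm was found in \cite{pgr}.

\begin{prop}\label{p2}
Let $s=(s_0,\ldots,s_m)$ be regular. The only admissible list which encodes $s$ is its diagonal $\eps_0^{(0)},\ldots,\eps_m^{(0)}$. For $0\le j\le m-1$, the coefficients of $\varphi_{j+1}$ of degree at most $m-1-\lfloor j/2\rfloor$ in $z$ are bounded in modulus by $4\|s\|\,\|v_j^{(0)}\|_1$.
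\end{prop}

\begin{proof}
By (\ref{dif2}), the exact diagonals are admissible. Theorem \ref{t1} with all $\theta_j=0$ shows, by downward induction on $n$, that the $n$th one encodes $s_n,\ldots,s_m$. Uniqueness was noted above.

Let $p_j$ and $q_j$ satisfy $y_j=b_jy_{j-1}+ty_{j-2}$, with $(p_{-1},p_0)=(1,x_0)$ and $(q_{-1},q_0)=(0,1)$. Then, by induction,
$$q_jF-p_j=(-1)^jt^{j+1}/(B_1\cdots B_{j+1}).$$
As polynomials in $t$, $q_{2k}$ is monic of degree $k$, $p_{2k+1}$ is monic of degree $k+1$, and $p_{2k}$ and $q_{2k+1}$ have degree at most $k$. Put $k=\lfloor j/2\rfloor$, $Q=(1-z)^kq_j$ and $P=(1-z)^{\lceil j/2\rceil}p_j$, which are polynomials in $z$. If $v$ lists the $k+1$ coefficients of $Q$ in reverse order, the coefficient of $z^{k+1+i}$ in $QF$ is
$$y_i=\sum_{l=0}^kv_l\,\Delta s_{i+l},\qquad 0\le i\le m-1-k .$$

If $j=2k$, then $z^{k+1}\varphi_{j+1}=QF-P={\cal O}(z^{2k+1})$ and $Q(1)=1$. Thus $y_i=0$ for $i<k$, so that $v=v_j^{(0)}$. In the stated range, the coefficients of $\varphi_{j+1}$ are the $y_i$.

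If $j=2k+1$, then $-z^{k+1}\varphi_{j+1}=(1-z)QF-P={\cal O}(z^{2k+2})$ and $P(1)=1$. Dividing by $1-z$ gives $y_i=1$ for $i\le k$, so that again $v=v_j^{(0)}$. The coefficients of $\varphi_{j+1}$ are now $0$ and the $y_{i-1}-y_i$.

Since $|y_i|\le2\|s\|\,\|v\|_1$, the bound follows in both cases.
\end{proof}

\section{Backward stability}
\label{back}

We say that the computed array has \emph{backward error at most} $\epsilon$ if no division by zero occurs and if, for every $n$, there exist data $S^{[n]}$ with $\|S^{[n]}-S\|\le\epsilon$ whose exact $n$th descending diagonal is the computed one.

\begin{theorem}\label{t2}
Let $S$ be regular, with $2\cdot10^5M^6\kappa^3u\le1$. Then the computed array has backward error at most $2\cdot10^4M^5\kappa^2u\,\|S\|$.
\end{theorem}

A real sequence is \emph{totally monotonic} if $(-1)^k\Delta^kS_n\ge0$ for all $k$ and $n$. For these sequences $\kappa$ drops out of the bound.

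\begin{theorem}\label{t3}
Let $\mathbb K=\mathbb R$, and let $(aS_n+b)$ be totally monotonic for some real $a\ne0$ and $b$. If $S=(S_0,\ldots,S_M)$ is regular and $200M^4\kappa u\le1$, the computed array has backward error at most $20M^3u\,\|S\|$.
\end{theorem}

Both proofs start from the same continuation argument. Scaling the data multiplies the even columns by a constant and divides the odd ones by it, so we may assume $\|S\|=1$. In both theorems, the announced bound is strictly less than $\rho=1/(8M\kappa)$.

For $\tau\in[0,1]$, consider the array obtained when $\alpha$, $\beta$ and $\bar S-S$ are all multiplied by $\tau$. When its $n$th diagonal is admissible, let $S^{[n]}$ consist of the first $n$ entries of the column $0$, followed by the numbers which this diagonal encodes. Call $\tau$ \emph{good} if the array is defined, all its diagonals are admissible, and $\|S^{[n]}-S\|\le\rho$ for all $n$. In this case $S^{[n]}$ is regular by Property \ref{p1}, and the $n$th diagonal is its exact diagonal by Property \ref{p2}.

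The value $0$ is good. The set of good values is closed. Indeed, along a convergent sequence of good values, we may assume that each $S^{[n]}$ converges. Its limit is regular, so the diagonals converge to admissible lists. The relations
$$(x_{j+1}-(1+\tau\alpha)x'_{j-1})\,d_j=1+\tau\beta\ne0$$
between consecutive diagonals $x$ and $x'$ pass to the limit. Hence no $d_j$ vanishes there, and the limit is the array of the limiting value of $\tau$.

Moreover, by continuity, a good value at which all the inequalities $\|S^{[n]}-S\|\le\rho$ are strict has a neighbourhood of good values. It is therefore enough to prove the announced bound at a value $\tau$ such that all of $[0,\tau]$ is good.

Fix such a $\tau$. Let $x$ and $x'$ be the diagonals $n$ and $n+1$, and $m=M-n$. Up to a shift of the indices, the nonzero entries of $S^{[n+1]}-S^{[n]}$ are coefficients of (\ref{main}), and
\begin{equation}\label{theta}
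|\theta_j|\le u\,(1+|x'_{j-1}d_j|).
\end{equation}
Also $\|S^{[M]}-S\|\le u$.

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\gamma_j^{(n)}=2(\lfloor j/2\rfloor+1)^{1/2}\|v_j^{(n)}\|_2$, formed from $S$. By Property \ref{p1}(iii), this bounds the $1$--norm of the corresponding vector for all data within $\rho$ of $S$. By Property \ref{p1}(ii),
\begin{equation}\label{gam}
\gamma_j^{(n)}\gamma_{j-1}^{(n+\nu)}\le12M\kappa,\qquad\nu=0,1 .
\end{equation}
From (\ref{repr}), $|x_j|\le\frac98\gamma_j^{(n)}$ and $|x'_j|\le\frac98\gamma_j^{(n+1)}$. Since $x'_{-1}=0$, (\ref{theta}) and (\ref{gam}) give, for all $j$,
\begin{equation}\label{theta2}
|\theta_j|\le u\,(1+31M\kappa)\le32M\kappa u .
\end{equation}

Consider $\varphi_{j+1}\varphi'_j$ modulo $z^m$, for $j\ge1$. Because of the orders of the two factors, it involves the coefficients of $\varphi_{j+1}$ up to degree $m-1-\lfloor j/2\rfloor$, and those of $\varphi'_j$ up to degree $m-2-\lfloor(j-1)/2\rfloor$. These are the ranges covered by Property \ref{p2}. Its coefficients are thus bounded by
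$$M\,(9/2)^2\,\gamma_j^{(n)}\gamma_{j-1}^{(n+1)}\le243M^2\kappa .$$
The same bound holds for $j=0$, where the coefficients are the $\Delta s_i$. By (\ref{main}),
$$\|S^{[n+1]}-S^{[n]}\|\le M\cdot64M\kappa u\cdot243M^2\kappa=15552\,M^4\kappa^2u .$$
Summing over $n$ and adding $u$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
\emph{Signs.} We may change the sign of the data. By Hausdorff's theorem, we can then write $\Delta S_n=\int_0^1y^nd\mu(y)$ with $\mu\ge0$. As $S$ is regular, the matrices $H_k(\Delta S_n)$ and $-H_k(\Delta^2S_n)$ are positive definite. By Property \ref{p1}(iii), so are those of every $S^{[n]}$. For such data, (\ref{dif1}) and (\ref{rule}) show that the differences $c_j$ and $d_j$ of the exact array are all positive.

The differences of the computed array are positive too. Indeed $d_j$ is positive for the parameter $0$ and does not vanish on $[0,\tau]$, while $|\theta_j|<1$ by (\ref{theta2}), whose proof used only that $\tau$ is good.

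\emph{The remainders have nonnegative coefficients.} Let $\hat c_j$ and $\hat d_j=1/\hat c_j$ be the differences between $x$ and the next diagonal of the \emph{exact} array of $S^{[n]}$, and let $\hat d_{-1}=0$. Then $b_j=\hat c_{j-1}+\hat d_{j-2}$, so that
$$1/b_{j-1}\le\hat d_{j-2}\quad(j\ge2),\qquad1/b_{j+1}\le\hat c_{j-1}\quad(j\le m-1).$$
Put $\lambda_j=1/(b_jb_{j+1})$ for $1\le j<m$, and $\lambda_m=0$. It follows that $\lambda_j+\lambda_{j+1}\le1$ for $1\le j<m$.

Let $\pi_j=t/(B_jB_{j+1})$ for $1\le j<m$, and $\pi_m=\pi_{m+1}=0$. We have $b_j/B_j=1-\pi_j$. For $j<m$, the relation $1/\pi_j=1+b_jb_{j+1}/t+b_j/B_{j+2}$ becomes
$$\pi_j=\frac{\lambda_jz}{1-z\,(1-\lambda_j-\lambda_{j+1}+\lambda_{j+1}\pi_{j+2})}.$$
By downward induction, each $\pi_j$ is a series in $z$ with nonnegative coefficients of sum at most $1$. Now
$$\varphi_0=1,\qquad\varphi_1=\frac{1-\pi_1}{(1-z)\,b_1},\qquad\varphi_{j+1}=\pi_j\varphi_{j-1}.$$
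Hence all the $\varphi_j$ have nonnegative coefficients, and those of $\varphi_1$ are at most $1/b_1=\Delta s_0\le9/4$.

\emph{Size of the remainders.} Let $N(\varphi)$ be the sum of the coefficients of $\varphi$ of degree at most $m-1$. On series with nonnegative coefficients, $N$ is submultiplicative. Thus $N(\varphi_{j+1})\le N(\varphi_{j-1})$, and $N(\varphi_j)$ is at most $1$ for $j$ even and $3M$ for $j$ odd. From the definitions,
$$b_j\varphi_j=\frac{\varphi_{j-1}-\varphi_{j+1}}{1-z}\quad(j\mbox{ odd}),\qquad b_j\varphi_j=z\,(\varphi_{j-1}-\varphi_{j+1})\quad(j\mbox{ even}).$$
Summing over the indices $1\le i\le j$ of the same parity as $j$, we obtain
\begin{align*}
x_jN(\varphi_j)&\le\sum_ib_iN(\varphi_i)\le N(1/(1-z))\le M&&(j\mbox{ odd}),\\
(x_j-x_0)N(\varphi_j)&\le\sum_ib_iN(\varphi_i)\le N(z\varphi_1)=s_{m-1}-s_0\le9/4&&(j\mbox{ even}).
\end{align*}
Set $X_j=x_j$ for $j$ odd, and $X_j=x_j+9/4$ for $j$ even. Then $X_jN(\varphi_j)$ is at most $M$ for $j$ odd and $6$ for $j$ even. All this also holds for $x'$, with the same $N$.

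\emph{Conclusion.} The computed odd entries are nonnegative, and the even ones are at least $-9/8$. Hence $|x'_{j-1}|\le X'_{j-1}\le X_{j+1}$ and $0<d_j\le X'_j$. If $j\le m-2$, we also have $X'_{j-1}\le X'_{j+1}$ and $X'_j\le X_{j+2}$. By (\ref{theta}),
$$|\theta_j|\le u\,(1+X_{j+1}X'_j),\qquad\mbox{and}\qquad|\theta_j|\le u\,(1+X_{j+2}X'_{j+1})\quad\mbox{if }j\le m-2 .$$
The last sum in (\ref{main}) contains at most $2M$ products, each with one even and one odd index. The coefficients of each product, multiplied by $|\theta_j|$, add up to at most $u\,(3M+6M)$. Thus $\|S^{[n+1]}-S^{[n]}\|\le18M^2u$, and $\|S^{[n]}-S\|\le18M^3u+u$.
\end{proof}

\begin{rem}
By (\ref{pert}), the sensitivity of $\eps_{2k}^{(n)}$ to the data is $\sum_p|\partial\eps_{2k}^{(n)}/\partial S_p|=\|a^2\|_1$, and $\|a\|_2^2\le\max_{|x|=1}|a(x)|^2\le\|a^2\|_1$. Under the assumptions of Theorem \ref{t3}, Property \ref{p1}(iii) therefore gives
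$$|\bar\eps_{2k}^{(n)}-\eps_{2k}^{(n)}|\le40M^4u\,\|S\|\,\|a^2\|_1 .$$
Up to a polynomial factor, the digits lost on these sequences are lost by Shanks transformation itself, and not by the algorithm. The inequality $\lambda_j+\lambda_{j+1}\le1$ comes from the theory of chain sequences \cite{wall}, and the $\pi_j$ are first passage generating functions of a birth and death chain.
\end{rem}

\begin{rem}
The factor $\kappa^2$ of Theorem \ref{t2} cannot be replaced by a lower power in the model (\ref{model}). Take $S=(0,1,1+\eta,2+\eta)$ with $0<u\le\eta\le1/2$. Then $\sigma=\eta$ and $\eps_2^{(1)}-\eps_2^{(0)}=-\eta(1+\eta)/(1-\eta)$. The single error $\alpha=u$ in $\eps_2^{(0)}$ changes $\eps_3^{(0)}$ by at least $u/(12\eta^2)$. But $\eps_3^{(0)}=\one^TH_2(\Delta S_0)^{-1}\one$ is a Lipschitz function near these data, uniformly in $\eta$. The backward error is thus at least a constant times $\min(1,\kappa^2u)$.
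\end{rem}

\section{The simplified topological $\eps$--algorithms}
\label{simp}

Let $\mathbf S_0,\ldots,\mathbf S_M$ belong to a normed space $E$, and let $S_n=\langle\mathbf y,\mathbf S_n\rangle$. The two topological Shanks transformations are
$$\mathbf V_k^{(n)}=\sum_{i=0}^ka_i^{(n,k)}\mathbf S_{n+i}\qquad\mbox{and}\qquad\mathbf V_k^{(n)}=\sum_{i=0}^ka_i^{(n,k)}\mathbf S_{n+k+i},\qquad n+2k\le M.$$
We consider the forms {\sc stea1--3} and {\sc stea2--3} retained in \cite{stea}. They start from $\mathbf V_0^{(n)}=\mathbf S_n$, and their rule is
\begin{equation}\label{stea}
\mathbf V_{k+1}^{(n)}=\mathbf V_k^{(n+1)}+r\,(\mathbf V_k^{(n')}-\mathbf V_k^{(n+1)}),\qquad
r=\frac{\eps_{2k+2}^{(n)}-\eps_{2k}^{(n+1)}}{\eps_{2k}^{(n')}-\eps_{2k}^{(n+1)}},
\end{equation}
with $n'=n$ for the first transformation and $n'=n+2$ for the second. The rule produces the same linear combinations when the vectors are unrelated to the numbers $S_n$. To see it, apply the result of \cite{stea} to the pairs $(\mathbf S_n,S_n)\in E\times\mathbb K$.

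The scalar array is computed as in (\ref{model}). We assume that the vectors $\mathbf S_n$ are stored with errors at most $u\max_p\|\mathbf S_p\|$. We also assume that $\bar r$ is formed from the computed array with a relative error at most $u$, and that the error in the vector operation (\ref{stea}) is at most $u(1+|\bar r|)(\|\bar{\mathbf V}_k^{(n+1)}\|+\|\bar{\mathbf V}_k^{(n')}\|)$.

\begin{theorem}\label{t4}
There is an absolute constant $C$ such that, if $S$ is regular and $(2M\kappa)^Cu\le1$, neither algorithm breaks down, and for both of them
$$\|\bar{\mathbf V}_k^{(n)}-\mathbf V_k^{(n)}\|\le(2M\kappa)^Cu\,\max_p\|\mathbf S_p\|,\qquad n+2k\le M .$$
\end{theorem}

\begin{proof}
Scale the numbers and the vectors separately, so that $\|S\|=\max_p\|\mathbf S_p\|=1$. Call a quantity \emph{moderate} if it is bounded by an absolute power of $2M\kappa\ge2$.

By Property \ref{p1}(i), the exact scalar entries and the exact vectors are moderate. By (\ref{rule}), the reciprocal of the denominator of $r$ is a difference of two odd entries. It is therefore moderate, and so is $r$. By Theorem \ref{t2} and Property \ref{p1}(iii), the errors in the even scalar entries are $u$ times a moderate quantity. The same is then true of $\bar r-r$, and the computed denominators do not vanish.

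Iterating (\ref{stea}) expresses any $\mathbf V_K^{(N)}$ as a linear combination of the entries of an earlier column $k$. We claim that the coefficient of each $\mathbf V_k^{(n_0)}$ is moderate. For $k=0$ this is Property \ref{p1}(i). Let $k\ge1$ and $a=a^{(n_0,k)}$. Solving the homogeneous equations (\ref{sys}) for $a_0,\ldots,a_{k-1}$ gives $1\le\|a\|_1\le(1+2k\kappa)|a_k|$. Hence
$$g=H_k(\Delta S_{n_0+1})^{-1}(0,\ldots,0,1/a_k)^T$$
is moderate. Put $T_p=\sum_{i<k}g_i\Delta S_{p+i}$ for $n_0<p\le M-k$, and $T_p=0$ for all other $p$. Then $T_p=0$ for $p<n_0+k$, and $T_{n_0+k}=1/a_k$. Consequently
$$\sum_{i=0}^ka_i^{(n,k)}T_{n+i}$$
equals $0$ for $n<n_0$ and $1$ for $n=n_0$. It equals $0$ for $n>n_0$, by (\ref{sys}). Now run (\ref{stea}), with the same coefficients $r$, on the numbers $T_p$ for the first algorithm and $T_{p-k}$ for the second. The column $k$ then contains a $1$ at $n_0$ and zeros elsewhere. The coefficient in question is thus a combination of the $T_p$ with the weights $a^{(N,K)}$, which proves the claim.

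Suppose that the errors in the columns before $K$ are at most $1$, so that the computed vectors there are moderate. In each column up to $K$, a computed vector then differs from the result of the exact rule, applied to its computed predecessors, by $u$ times a moderate quantity. The error in $\mathbf V_K^{(N)}$ is the sum of these local errors and of the storage errors, at most $(M+1)^2$ in all, multiplied by moderate coefficients. It is therefore at most $(2M\kappa)^Cu\le1$, for a $C$ which does not depend on $K$. Induction on $K$ ends the proof.
\end{proof}

\section{Implementation without particular rules}
\label{impl}

The preceding results do not apply to data which are singular, or too nearly so. We now remove this restriction by perturbing the terms before running the algorithm. The idea comes from the smoothed analysis of Gaussian elimination without pivoting \cite{sst}.

Throughout this section and the next, $S$ is arbitrary with $\|S\|\le1$, and $\eta,\delta\in(0,1]$. We put
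$$\widetilde S=S+\xi,$$
where $\xi_0,\ldots,\xi_M$ are independent and uniformly distributed on $[-\eta,\eta]$.

We need a lower bound for $\sigma(\widetilde S)$. Condition numbers of random Toeplitz and Hankel matrices have been studied in \cite{pq}. We give a direct proof of the bound needed here, in the spirit of the resolvent estimates of \cite{am}.

\begin{prop}\label{p3}
{\rm (i)} If $P$ is a polynomial in $\xi$, with complex coefficients and of degree at most $K$ in each variable, then
$$\mathbb P\,(|\partial_pP|>\lambda|P|)\le K^2/(\lambda\eta),\qquad\lambda>0 .$$

{\rm (ii)} With probability at least $1-\delta$, we have $\sigma(\widetilde S)\ge\eta\delta/(2M^9)$.
\end{prop}

\begin{proof}
(i) Fix all the variables but $\xi_p$. If the resulting polynomial is zero, the event does not occur. Otherwise it forces $\xi_p$ to lie within $K/\lambda$ of one of at most $K$ zeros.

(ii) Let $H=H_k(\Delta^i\widetilde S_n)$, $i\in\{1,2\}$, be one of the $M(M+1)/2$ matrices which define $\sigma$, and let $P=\det H$. This polynomial is not identically zero, and its degree is $k\le(M+1)/2$. Apply (i), with $\lambda=2M^6/(\eta\delta)$, to all these $P$ and to their first partial derivatives. The total probability of failure is at most
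$$\frac{M(M+1)}2\,(M+1)(M+2)\,\frac{(M+1)^2}{4\lambda\eta}\le\delta .$$
Otherwise, almost surely, $P\ne0$, $|\partial_pP|\le\lambda|P|$ and $|\partial_p\partial_qP|\le\lambda^2|P|$. Hence $|\partial_p\partial_q\log P|\le2\lambda^2$ for all $p$ and $q$.

For $\zeta^k=-1$, let $f_\zeta=(1,\zeta,\ldots,\zeta^{k-1})^T$. Adding $\zeta^p/(\zeta-1)^i$ to $\widetilde S_{n+p}$, for all $p$, adds $f_\zeta f_\zeta^T$ to $H$. Since $|\zeta-1|\ge2/k$, this direction has $1$--norm at most $(M+1)k^2/2$. The second derivative of $\log P$ in two such directions is
$$-\mathrm{trace}\,(H^{-1}f_\zeta f_\zeta^TH^{-1}f_{\zeta'}f_{\zeta'}^T)=-(f_\zeta^TH^{-1}f_{\zeta'})^2 .$$
Therefore $|f_\zeta^TH^{-1}f_{\zeta'}|\le\lambda(M+1)k^2\le\lambda M^3$. The $k$ vectors $f_\zeta/\sqrt k$ form an orthonormal basis, so the Frobenius norm of $H^{-1}$ is at most $\lambda M^3$.
\end{proof}

\begin{theorem}\label{t5}
Let $\|S\|\le1$, and assume that
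\begin{equation}\label{prec}
u\le10^{-8}(\eta\delta)^3/M^{33}.
\end{equation}
Run the $\eps$--algorithm on $\widetilde S$. With probability at least $1-\delta$, whatever the rounding errors may be, no division by zero occurs, and each computed descending diagonal is exact for data within $\eta\delta/(16M^{10})$ of $\widetilde S$. These data are within $2\eta$ of $S$.
\end{theorem}

\begin{proof}
On the event of Property \ref{p3}(ii), we have $\|\widetilde S\|\le2$ and $\kappa(\widetilde S)\le4M^9/(\eta\delta)$. Theorem \ref{t2} applies, and its bound is at most $6.4\cdot10^5M^{23}(\eta\delta)^{-2}u\le\eta\delta/(16M^{10})$.
\end{proof}

Condition (\ref{prec}) asks for $3\log_2(1/\eta)+{\cal O}(\log(M/\delta))$ bits. The rule of the algorithm, its ${\cal O}(M^2)$ operations and its storage are unchanged, and no singularity has to be detected. The vector case is similar.

\begin{theorem}\label{t6}
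There is an absolute constant $C$ with the following property. Let $\|\mathbf S_n\|\le1$, let $\mathbf y$ be a functional of norm $1$, and choose $\mathbf w\in E$ with $\langle\mathbf y,\mathbf w\rangle=1$ and $\|\mathbf w\|\le2$. Apply either algorithm (\ref{stea}) to the vectors $\mathbf S_n+\xi_n\mathbf w$, these vectors and their images by $\mathbf y$ being formed with errors at most $u$. If $u\le(\eta\delta/M)^C$, then, with probability at least $1-\delta$, the algorithm returns all their topological Shanks transforms with errors at most $\eta$.
\end{theorem}

\begin{proof}
The scalar data are $\widetilde S_n=\langle\mathbf y,\mathbf S_n\rangle+\xi_n$. On the event of Property \ref{p3}(ii), we have $\kappa(\widetilde S)\le4M^9/(\eta\delta)$ and
$$3\ge\max_n\|\mathbf S_n+\xi_n\mathbf w\|\ge\|\widetilde S\|\ge\eta\delta/(4M^9).$$
Apply Theorem \ref{t4}, with $u$ replaced by $4M^9u/(\eta\delta)$.
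\end{proof}

\section{Application to moment sequences}
\label{appli}

It remains to see whether the perturbation spoils the acceleration. We consider real sequences of the form
\begin{equation}\label{mom}
S_n=S_*\pm\int_{\mathbb R}x^n\,d\mu(x),
\end{equation}
where the sign is fixed and $\mu$ is a positive measure with finite moments. They include the totally monotonic and the totally oscillating sequences studied in \cite{pwconv,stea}. For a real polynomial $q$, put
$$[q]^2=\int q^2\,d\mu+\eta\|q\|_2^2,\qquad{\cal E}_k=\min\,\{[q]^2:\ \deg q\le k,\ q(1)=1\}.$$
When the terms are known to within $\eta$, the linear formula $\sum_p(q^2)_pS_p$ with $q(1)=1$ has the worst case error $\int q^2d\mu+\eta\|q^2\|_1\ge[q]^2$. So no formula of this type, even one chosen with the knowledge of $\mu$, can guarantee an error below ${\cal E}_k$.

\begin{theorem}\label{t7}
Let $S$ be of the form (\ref{mom}), with $M=2k$ and $\|S\|\le1$. Assume (\ref{prec}), and run the $\eps$--algorithm on $\widetilde S$. With probability at least $1-2\delta$,
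$$|\bar\eps_{2k}^{(0)}-S_*|\le40M^6\delta^{-1}{\cal E}_k .$$
\end{theorem}

\begin{proof}
Let $a=a^{(0,k)}$ and $h=\eps_{2k}^{(0)}-S_*$ be the exact quantities for the data $\widetilde S$. By (\ref{repr}), $h$ is a ratio of two nonzero polynomials in $\xi$, of degree at most $M$. By (\ref{pert}), $\partial_ph=(a^2)_p$. Apply Property \ref{p3}(i) to both polynomials, with $\lambda=3M^3/(\eta\delta)$. With probability at least $1-\delta$, we get $|(a^2)_p|\le2\lambda|h|$ for all $p$, and so
$$\eta\|a\|_2^2\le\eta\|a^2\|_1\le9M^4|h|/\delta .$$
By (\ref{aq}), for every $q$ of degree at most $k$ with $q(1)=1$,
$$h=\pm\int aq\,d\mu+\sum_p(aq)_p\,\xi_p .$$
The choice $q=a$ gives $[a]^2\le|h|+2\eta\|a^2\|_1\le19M^4|h|/\delta$. For any $q$, the Cauchy--Schwarz inequality gives $|h|\le(k+1)[a][q]\le M[a][q]$. Hence $|h|\le19M^6{\cal E}_k/\delta$.

On the event of Property \ref{p3}(ii), Theorem \ref{t5} shows that the computed value is exact for data within $\eta\delta/(16M^{10})\le\sigma(\widetilde S)/(8M)$ of $\widetilde S$. By Property \ref{p1}(iii), it differs from the exact one by at most
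$$2(k+1)\|a\|_2^2\,\frac{\eta\delta}{16M^{10}}\le|h| .$$
The theorem follows.
\end{proof}

Since ${\cal E}_k$ does not increase with $k$, continuing past the level of the noise costs only the polynomial factor in this bound, as long as (\ref{prec}) holds.

\vskip 2mm

{\bf Example:} Let $\mu$ be supported by $[-1,0]$, as for a totally oscillating sequence. As in \cite{cvz}, take $q(x)=T_k(1+2x)/T_k(3)$, where $T_k$ is the Chebyshev polynomial. Its coefficients are positive and add up to $1$. Therefore ${\cal E}_k\le4\mu(\mathbb R)(3+2\sqrt2)^{-2k}+\eta$.

\section{Conclusions}

The table collects the results on the scalar $\eps$--algorithm, for $\|S\|=1$ and up to absolute constants.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
data & condition & backward error\\
\hline\hline
regular & $u\lesssim M^{-6}\kappa^{-3}$ & $M^5\kappa^2u$\\
regular and totally monotonic & $u\lesssim M^{-4}\kappa^{-1}$ & $M^3u$\\
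arbitrary, with added noise $\eta$ & $u\lesssim M^{-33}(\eta\delta)^3$ & $\eta$, with probability $1-\delta$\\
\hline
\end{tabular}
\end{center}

In each case the losses of the successive columns do not compound, and by Theorems \ref{t4} and \ref{t6} the same is true for the simplified topological $\eps$--algorithms. The powers of $M$ have not been optimized. The bounds show how the required precision grows, but (\ref{prec}) is too pessimistic to serve as a prescription in double precision. The particular rules themselves, and the vector $\eps$--algorithm, are not covered by this analysis.

\end{document}
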